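# Physical limits to catalytic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a catalyst can reprogram a stochastic classifier without changing its energies or forces. Known bounds on the attainable tasks diverge with the concentration range or with the size of the network. We ask what catalysts can program when both are unlimited. For Markov jump devices with time-independent rates, the answer depends on one integer: the largest number $K$ of times a label must reverse as catalysts are added. For an occupation read at margin $\gamma$, the least entropy production of a run is $(2\gamma+o(1))\ln K$. For a net current of variance $V$, the coefficient $2\gamma$ becomes $\gamma^2/(\gamma^2+V)$. The lower bound allows arbitrary nonconservative forces, and a comb of traps obeying detailed balance attains it. We obtain the asymptotically exact capacity of a single catalyst. We also find that a program of on/off catalysts costs $2\gamma\ln2$ per NOT gate in its circuit with the fewest negations. An external clock removes this cost, as does a control that raises some barriers while lowering others.

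---

*Introduction*—Some controls act in one direction only. An enzyme accelerates the reactions it catalyzes, and a cell of a write-once memory can be switched on but not off [1]. Such controls can still program a computation: enzyme levels select the classification performed by a metabolic circuit [2]. Since a faster reaction can divert flux from its competitors, adding more and more catalyst can switch an output back and forth.

Two approaches limit this flexibility. Floyd *et al.* showed that a stationary occupation has at most $2M-1$ turning points when one parameter drives $M$ edges [3]. Aslyamov and Esposito used fluctuation-response inequalities to bound the number of tasks attainable with $N_p$ kinetic controls [4],

$$
N_{\rm tasks}\le\Big(1+\frac{\Delta\theta\,U_B}{\gamma}\sqrt{V_{\max}\Sigma_{\max}/2}\Big)^{N_p}. \tag{1}
$$

Here $\Delta\theta$ is the control range, $U_B$ the barrier sensitivity, $\gamma$ the output margin, and $V_{\max}$ and $\Sigma_{\max}$ the largest variance and entropy production. The first bound diverges with $M$ and the second with $\Delta\theta$. This leaves open whether dissipation limits programming at all once the network and the range are unrestricted.

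Other thermodynamic results concern the error of a classifier [5,6], the cost of a given circuit [7], or the distance covered by a single relaxation [8]. They do not count reversals of the output. Nor is there a simple monotonicity principle to apply, since finite-time quantities need not be monotonic in the rates even for reversible walks [9].

In this Letter, we determine the least entropy production of every catalytic program, to leading order in its number of reversals. The result does not involve the range, the network size, the observation time, or the number of catalysts. The main idea is to adjoin the reservoir entropy to the state of the device. Catalysts then order the dynamics as self-adjoint operators, even under nonconservative driving.

*Catalytic classifier*—We use the model of Ref. [4], with $k_B=1$. A device is a Markov jump process on a finite graph, prepared in a fixed distribution $\boldsymbol p(0)$ and run for a time $T$. A channel $e$ and its reverse $-e$ have rates

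$$
W_{\pm e}=\exp[-B_e(\boldsymbol\theta,\boldsymbol x)\pm S_e(\boldsymbol x)/2], \tag{2}
$$

where $B_e$ is a barrier and $S_e$ is the entropy passed to the reservoirs. We allow $B_e=\infty$, which closes both directions. The input $\boldsymbol x$ may enter arbitrarily. We make two assumptions:

- The device is *autonomous*: its rates do not depend on time.
- The control is *catalytic*: each $B_e$ is nonincreasing in each of $\theta_1,\dots,\theta_{N_p}$.

Rates proportional to enzyme concentrations are an example, but no functional form is required.

A *task* assigns labels $y^\mu=\pm1$ to inputs $\boldsymbol x^\mu$, $\mu=1,\dots,N_{\rm data}$. A *program* assigns a task $\boldsymbol y(\boldsymbol\theta)$ to each setting in a finite set $\mathcal P$. A device realizes the program if the mean $q$ of its observable $\mathcal Q$ satisfies

$$
[q(\boldsymbol\theta,\boldsymbol x^\mu)-\eta]\,y^\mu(\boldsymbol\theta)\ge\gamma\quad\text{for all }\boldsymbol\theta\in\mathcal P\text{ and all }\mu, \tag{3}
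$$

for a fixed threshold $\eta$. Because the range is unlimited, only the order of the levels of each catalyst matters. We therefore take $\mathcal P\subset\mathbb Z^{N_p}$ and leave the concentration represented by each level to the designer.

We write $\boldsymbol\theta\le\boldsymbol\theta'$ for the componentwise order. The *alternation* $K$ of a program is the largest number of sign changes of one label $y^\mu$ along an increasing sequence in $\mathcal P$.

We consider two classes of observables, independent of the controls, and attach a number $d\in(0,1)$ to each.

**(i) Bounded state observables.** Here $\mathcal Q=\int g_t(n_t)\,\nu(dt)$, where $n_t$ is the state, $0\le g_t\le1$, and $\nu$ is a probability measure on $(0,T]$. This includes a final occupation and the fraction of time spent in a set of states. For $0<\gamma<1/2$, we set $d=2\gamma$.

**(ii) Terminal and net-current observables.** Here $\mathcal Q=g(n_T)+\sum_ev_ek_e$, where $k_e$ counts jumps and the weights $v_{-e}=-v_e$ are constant. The variance must be at most $V>0$ at the programmed settings. We set $d=\gamma^2/(\gamma^2+V)$.

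Finally, $\Sigma_{\max}$ is the largest entropy production over the programmed settings and the inputs. Its infimum over all devices realizing the program is $\Sigma_*$.

*Main results for catalytic control*—For either class, at fixed $d$ and as $K\to\infty$,

$$
\boxed{\;\Sigma_*=d\ln K+O\big[(\ln K)^{3/4}\ln\ln K\big]\;} \tag{4}
$$

uniformly over programs. The lower bound holds for all $K\ge3$, with an absolute constant in the error term. The upper bound has the smaller error $O(\ln\ln K)$. The device attaining it respects this dissipation at all concentrations, so Eq. (4) is unchanged if $\Sigma_{\max}$ is taken over a whole control domain, as in Ref. [4].

The first consequence concerns one catalyst. Choose one setting for each attainable task and sort these settings. Consecutive tasks differ on some input, so $N_{\rm tasks}\le1+N_{\rm data}K$. Let $C_*$ be the largest number of inputs on which a device with $\Sigma_{\max}\le\Sigma$ can realize every labeling. As $\Sigma\to\infty$, Eq. (4) gives

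$$
N_{\rm tasks}\le1+N_{\rm data}\,e^{(1+o(1))\Sigma/d},\qquad C_*=(1+o(1))\frac{\Sigma}{d\ln2}. \tag{5}
$$

The upper bound on $C_*$ follows by setting $N_{\rm tasks}=2^{N_{\rm data}}$. For the lower bound, list all labelings on successive levels of the catalyst, which gives $K<2^{N_{\rm data}}$. Thus the growth with $\Delta\theta$ permitted by Eq. (1) must stop. In class (ii), $\Sigma/d=\Sigma+V\Sigma/\gamma^2$, so the product of variance and dissipation reappears without the range.

The second consequence concerns on/off catalysts, $\mathcal P=\{0,1\}^{N_p}$. Each label is then a Boolean function of the setting. By a theorem of Markov [10], the least number of NOT gates in an AND/OR/NOT circuit for a Boolean function is $\lceil\log_2(D+1)\rceil$. Here $D$ is the largest number of changes from true to false along an increasing sequence. Let $N_{\rm NOT}$ be the largest of these gate counts over the labels. The alternation of a label lies between $2D-1$ and $2D+1$, so $\log_2K=N_{\rm NOT}+O(1)$. As $N_{\rm NOT}\to\infty$,

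$$
\Sigma_*=(d\ln2+o(1))\,N_{\rm NOT}. \tag{6}
$$

The price per negation tends to $k_B\ln2$ as the readout becomes reliable, $d\to1$. AND and OR gates do not contribute at this order. Since $K\le N_p$, no program costs more than $(d+o(1))\ln N_p$, and parity costs that much.

We now derive Eq. (4), beginning with the lower bound.

*Ordering arguments*—Fix an input and settings $\boldsymbol\theta^0\le\dots\le\boldsymbol\theta^K$ on which its label alternates. Consecutive mean outputs differ by at least $2\gamma$. Let $\boldsymbol p^k$ be the distribution at the readout time for setting $k$, and define

$$
\delta_k\equiv\max_A\,[p^k(A)-p^{k-1}(A)],\qquad\bar\delta\equiv\frac1K\sum_{k=1}^K\delta_k, \tag{7}
$$

where $A$ ranges over sets of states. For a terminal observable in either class, $\delta_k\ge d$. This is immediate in class (i), and follows from Eq. (B1) in class (ii). We will show that the average total variation distance $\bar\delta$ is small unless the dissipation is large.

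Suppose that $0\le H_0\le\dots\le H_K$ are bounded self-adjoint operators. For $z\ge1$, set $R_k=(z+TH_k)^{-1}$. Inversion reverses the operator order, a fact also used in Peskun's comparison of reversible chains [11]. Hence $0\le R_{k-1}-R_k\le1$, and each difference dominates its square. The sum telescopes:

$$
\sum_{k=1}^K\|(R_{k-1}-R_k)\psi\|^2\le\langle\psi,(R_0-R_K)\psi\rangle\le\|\psi\|^2. \tag{8}
$$

The right side does not depend on the number or the size of the steps. To use it, we need self-adjoint dynamics and a way to convert this norm into probability.

*Stochastic thermodynamics of a device*—Let $S_{\rm env}(t)$ be the sum of $S_e$ over the jumps up to time $t$. We adjoin to the state the coordinate

$$
s_t=\ln p_{n_0}(0)+S_{\rm env}(t)+U,
$$

where $U$ is independent and uniform on $[-1,0]$. Let $P_t(n,s)$ be the joint density and put $\psi_t=e^{-s/2}P_t$. A jump along $e:n\to n'$ shifts $s$ by $S_e$. Substitution in the master equation gives $\partial_t\psi_t=-H\psi_t$, where $H$ is the bounded self-adjoint operator with quadratic form

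$$
\langle\psi,H\psi\rangle=\sum_{e>0}e^{-B_e}\!\int\! ds\,\big[e^{S_e/4}\psi(n,s)-e^{-S_e/4}\psi(n',s+S_e)\big]^2. \tag{9}
$$

The sum includes one orientation of each channel, and the inner product is that of $L^2$ with measure $\sum_n\int ds$. This symmetrization underlies the fluctuation theorem [12]. Its use here is that the controls enter only through the factors $e^{-B_e}$. Adding catalysts therefore increases $H$, and Eq. (8) applies.

The initial vector is the same for all settings, and direct integration gives $\|\psi_0\|^2=e-1$. For any set $G$ of pairs $(n,s)$, the Cauchy–Schwarz inequality gives

$$
|P^k_t(G)-P^{k-1}_t(G)|\le\Big(\sum_n\int_Ge^s\,ds\Big)^{1/2}\|\psi^k_t-\psi^{k-1}_t\|. \tag{10}
$$

The same inequality holds after averaging $P_t$ and $\psi_t$ over a random time.

Dissipation determines how large $G$ has to be. The stochastic entropy production $\sigma_t=\ln p_{n_0}(0)+S_{\rm env}(t)-\ln p_{n_t}(t)$ has mean $\Sigma(t)$ and satisfies $\langle e^{-\sigma_t}\rangle\le1$ [13]. The nonnegative variable $\sigma_t-1+e^{-\sigma_t}$ thus has mean at most $\Sigma(t)$. Writing $\Sigma$ for an upper bound on $\Sigma(T)$ at our $K+1$ settings, we obtain

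$$
\operatorname{Prob}(\sigma_t>\lambda)\le\frac{\Sigma}{\lambda-1},\qquad\lambda>1,\quad t\le T. \tag{11}
$$

*Results for random and fixed observation times*—The argument is shortest when the observation time $\tau$ is exponentially distributed with mean $T$. This describes a stationary flow reactor with feed $\boldsymbol p(0)$ and residence time $T$. In this case, let $\boldsymbol p^k$ be the outflow distribution and use it as the final distribution in $\sigma$. The mean of $\sigma$ is the entropy produced per molecule. If $\Sigma$ bounds this mean, Eq. (11) still holds, because reversing a path preserves its duration.

Let $A$ attain the maximum in Eq. (7), and take

$$
G=\{(n,s):n\in A,\ e^s\le e^\lambda p_n^k\}.
$$

Then $\sum_n\int_Ge^s\,ds\le e^\lambda$. At setting $k-1$, the probability of $G$ is at most $p^{k-1}(A)$. At setting $k$, it is at least $p^k(A)-\Sigma/(\lambda-1)$, since $U\le0$. The average of $e^{-\tau H}$ is $(1+TH)^{-1}$. Averaging Eq. (10) over $k$ and using Eq. (8) gives

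$$
\bar\delta\le\frac{\Sigma}{\lambda-1}+\sqrt{\frac{(e-1)e^\lambda}{K}}. \tag{12}
$$

For a terminal observable, $\bar\delta\ge d$. The choice $\lambda=3+\Sigma/d$ then yields an explicit bound for the flow reactor,

$$
K\le\frac9{d^2}\Big(2+\frac\Sigma d\Big)^2e^{\Sigma/d}. \tag{13}
$$

A fixed time is harder, because $e^{-TH}$ is not operator monotone in $H$. In Appendix A we replace it by a combination of resolvents and control the error with the thermodynamic uncertainty relation. With $L=\ln K$, the result is

$$
\bar\delta\le\frac\Sigma L+O(L^{-1/4}\ln L), \tag{14}
$$

with an absolute constant.

Equation (14) applies at every time $t\le T$, since $\Sigma(t)\le\Sigma(T)$. In class (i) we have $2\gamma\le\int\bar\delta(t)\,\nu(dt)$, which proves the lower bound in Eq. (4). Appendix B proves it for class (ii).

*Application: a comb of traps*—We now construct a device for an arbitrary program. Its principle is that a particle diffusing along a line is caught by the nearest open trap. Catalysts open the traps from the far end, so each newly opened trap supersedes the earlier ones. Diffusion into a trap at a logarithmic entropy cost is familiar from Brownian computers [14].

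For $\boldsymbol\theta\in\mathcal P$, define $\rho^\mu(\boldsymbol\theta)$ as the largest number of sign changes in

$$
(-1,\ y^\mu(\boldsymbol\theta^0),\dots,y^\mu(\boldsymbol\theta^l))
$$

over increasing sequences in $\mathcal P$ that end at $\boldsymbol\theta^l=\boldsymbol\theta$. This standard decomposition [10,15] has three properties. The function $\rho^\mu$ is nondecreasing, it takes values in $\{0,\dots,K+1\}$, and $y^\mu=+1$ exactly when $\rho^\mu$ is odd.

Set $J=K+2$ and choose $0<\epsilon<1/12$. We specify Boltzmann weights $w_n$ and symmetric conductances $C_{nn'}$. The rate from $n$ to $n'$ is $C_{nn'}/w_n$, so detailed balance holds and conductances affect only barriers. The particle starts at a hub $0$ of weight $1$, and $T=1/\epsilon$.

- A spine $0,1,\dots,J$ has conductance $J$ between neighbors.
- Spine node $j\ge1$ is joined by a gate to a trap $j^*$ of weight $w=J/\epsilon^2$. The trap has sign $+1$ if $J-j$ is odd, and $-1$ otherwise.
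- Gate $j$ contains parallel wires indexed by $\boldsymbol\theta'\in\mathcal P$. Each wire consists of $N_p$ channels in series.
- The spine nodes other than the hub and the interior nodes of the wires have total weight $\epsilon$.

Let catalyst $i$ have concentration $\Lambda^{\theta_i}$. The $i$th channel of wire $\boldsymbol\theta'$ in gate $j$ has conductance

$$
R^j\Lambda^{\theta_i-\theta_i'},\qquad\Lambda=R^{J+1},\qquad\sqrt R=\frac{J(N_p+|\mathcal P|)}{\epsilon^2}, \tag{15}
$$

which is proportional to that concentration. Input $\mu$ closes the wire unless $\rho^\mu(\boldsymbol\theta')\ge J-j$.

At a programmed setting, the nearest open gate is $k=J-\rho^\mu(\boldsymbol\theta)$, and its trap carries the required sign. Appendix C proves

$$
p_{k^*}(T)\ge1-6\epsilon,\qquad\Sigma_{\rm comb}\le\ln\frac{6J}{\epsilon^2}+3\epsilon\ln J. \tag{16}
$$

The second inequality holds for every real $\boldsymbol\theta$.

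It remains to match the margin. Take $\epsilon\le(1-\sqrt d)/12$. Start at the hub with probability $r=d/(1-12\epsilon)^2\le1$, and otherwise in an isolated state. The entropy production is then $r\Sigma_{\rm comb}$. Let $\chi$ be the sign of the final trap, with $\chi=0$ outside the traps. Equation (16) gives $y^\mu\langle\chi\rangle\ge r(1-12\epsilon)$, while $\langle\chi^2\rangle\le r$.

In class (i), take $\mathcal Q=(1+\chi)/2$ and $\eta=1/2$. The margin is at least $d/2=\gamma$.

In class (ii), take $\mathcal Q=\gamma\chi/[r(1-12\epsilon)]$ and $\eta=0$. The margin is at least $\gamma$, and the variance is at most $\gamma^2/d-\gamma^2=V$. This observable is also a net current, since $\chi$ vanishes initially.

For large $K$, choosing $\epsilon=1/\ln K$ gives $r\Sigma_{\rm comb}\le d\ln K+O(\ln\ln K)$. This completes the proof of Eq. (4).

*Conclusions*—With unlimited range, the cost of a catalytic program is set by how often a label must reverse as catalysts are added. A bit rewritten $K$ times in a memory whose barriers can only be lowered costs $d\ln K$ to read autonomously, however many cells the memory has. Nonconservative driving cannot reduce this leading term. Appendix D shows that both of our assumptions are needed, and that two catalysts already escape the task bound in Eq. (5).

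The fixed-time law is asymptotic. Its constants are far from optimized, and we have not determined the true order of the correction in Eq. (4). The comb also uses very wide concentration ratios, so Eq. (1) remains the relevant constraint when the range is modest.

---

## End Matter

### Appendix A: Bound at a fixed observation time

We prove that, for $\lambda>1$, $0<a\le1/20$, and $m=\lceil a^{-1}\ln(1/a)\rceil$,

$$
\bar\delta\le\frac\Sigma{\lambda-1}+a\big(8+11\sqrt\Sigma\big)+\frac{2e^{4m+\lambda/2}}{\sqrt K}. \tag{A1}
$$

*Regularity in time*—For an autonomous process with any preparation, a terminal observable with mean $q(t)$ and variance $V(t)$ obeys $(t\,\partial_tq)^2\le V(t)\Sigma(t)/2$ [16]. This is also the kinetic response bound of Ref. [4] for a common shift of all barriers.

An indicator has variance at most $1/4$. Integration therefore gives, for every set $A$ and $t\le T$,

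$$
|p(A;t)-p(A;T)|\le\sqrt{\Sigma/8}\,\ln(T/t).
$$

Define the window $\mathcal I=\{t:e^{-1}\le e^{-t/T}\le e^{-1}+2a\}$. For $t\in\mathcal I$, we have $1-2ea\le t/T\le1$ and hence $\ln(T/t)\le7.5a$. Thus

$$
|p(A;t)-p(A;T)|\le\zeta\equiv\tfrac{11}4a\sqrt\Sigma,\qquad t\in\mathcal I. \tag{A2}
$$

*A polynomial readout time*—We use polynomials in $e^{-t/T}$, as in Karamata's Tauberian method [17]. Put $u_0=e^{-1}+a$ and $f(u)=1+a^2-(u-u_0)^2$. With $\mathsf T_m$ the Chebyshev polynomial, define a probability density on $[0,1]$ by

$$
\kappa(u)=\frac{\mathsf T_m(f(u))^2}{Z}=\sum_j\kappa_ju^j.
$$

For $|u-u_0|\le a/2$, we have $f\ge1+3a^2/4\ge\cosh a$. Therefore $\mathsf T_m(f)^2\ge e^{2ma}/4\ge1/(4a^2)$, and $Z\ge1/(4a)\ge1$. For $|u-u_0|>a$, we have $0\le f\le1$ and $\mathsf T_m(f)^2\le1$. If $u$ has density $\kappa$, the time $\tau=-T\ln u$ thus satisfies

$$
\operatorname{Prob}(\tau\notin\mathcal I)\le4a. \tag{A3}
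$$

The absolute values of the coefficients of $f$ sum to at most $3$. By induction using $\mathsf T_{m+1}=2f\mathsf T_m-\mathsf T_{m-1}$, the corresponding sum for $\mathsf T_m(f)$ is at most $7^m$. Hence $\sum_j|\kappa_j|\le49^m\le e^{4m}$. Moreover,

$$
\langle e^{-\tau H}\rangle=\int_0^1\kappa(u)\,u^{TH}du=\sum_j\kappa_j\,(j+1+TH)^{-1}.
$$

Write $\bar\psi^k=\langle e^{-\tau H_k}\rangle\psi_0$. Applying Eq. (8) to each resolvent and using the triangle inequality gives

$$
\Big(\sum_k\|\bar\psi^k-\bar\psi^{k-1}\|^2\Big)^{1/2}\le e^{4m}\sqrt{e-1}. \tag{A4}
$$

*Conversion to probability*—Let $A$ attain $\delta_k$ at time $T$, and set

$$
G=\{(n,s):n\in A,\ e^s\le2e^\lambda p^k_n(T)\}.
$$

Then $\sum_n\int_Ge^s\,ds\le2e^\lambda$. Fix $t\in\mathcal I$. The set $F=\{n:p_n^k(t)>2p_n^k(T)\}$ satisfies $p^k(F;t)/2\le p^k(F;t)-p^k(F;T)\le\zeta$.

At setting $k$, a trajectory lies in $G$ whenever $n_t\in A\setminus F$ and $\sigma_t\le\lambda$. Equations (11) and (A2) give

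$$
P_t^k(G)\ge p^k(A;T)-3\zeta-\frac\Sigma{\lambda-1},\qquad P_t^{k-1}(G)\le p^{k-1}(A;T)+\zeta.
$$

Outside the window we use only $P_t^k(G)-P_t^{k-1}(G)\ge-1$, so no dissipation bound is needed after time $T$. Averaging over $\tau$ with Eq. (A3) and applying Eq. (10), we find

$$
\delta_k-4\zeta-\frac\Sigma{\lambda-1}-8a\le\sqrt{2e^\lambda}\,\|\bar\psi^k-\bar\psi^{k-1}\|.
$$

Now average over $k$ and use the Cauchy–Schwarz inequality and Eq. (A4). Since $2(e-1)<4$, this proves Eq. (A1).

*Choice of parameters*—Equation (14) is trivial if $\Sigma\ge L$. Otherwise, for large $L$, choose $a=L^{-3/4}$ and $\lambda=L-8m-2\ln L$. Then $m=O(L^{3/4}\ln L)$. The three terms of Eq. (A1) are at most $\Sigma/L+O(m/L)$, $O(L^{-1/4})$, and $2/L$, respectively. This proves Eq. (14). Enlarging the constant covers all $K\ge3$.

### Appendix B: Net-current observables

*Means and total variation*—If two distributions have variances at most $V$ and means at least $2\gamma$ apart, their total variation distance satisfies [18]

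$$
\delta\ge\frac{\gamma^2}{\gamma^2+V}. \tag{B1}
$$

To see this for $\delta<1$, write the distributions as $(1-\delta)Q_0+\delta Q_i$, $i=1,2$, with a common part $Q_0$. Let $b_i$ be the mean of $Q_i$. The variance bounds give $\delta(1-\delta)(b_i-b_0)^2\le V$. Hence $2\gamma\le\delta|b_1-b_2|\le2\sqrt{V\delta/(1-\delta)}$, which is Eq. (B1).

*Attaching a counter*—First suppose that all values of $g$ and $v_e$ are multiples of some $h>0$. Attach a counter with initial value $z_0=g(n_0)+\xi$, where $\xi$ is independent and uniform on $b$ consecutive multiples of $h$. A jump $e:n\to n'$ changes the counter by $v_e+g(n')-g(n)$. Thus

$$
z_T=\mathcal Q+\xi,\qquad\operatorname{Var}z_T\le V+h^2(b^2-1)/12.
$$

Store the counter modulo $Nh$, with $N\ge b$. Because its increments are antisymmetric, the enlarged process is again a finite autonomous device with catalytic control and the same $S_e$.

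The entropy flow is unchanged. The entropy production therefore exceeds the original one by the change in the conditional Shannon entropy of the counter given the state. This conditional entropy is initially $\ln b$. At time $T$ it is at most the entropy of $z_T$, which is bounded by $\frac12\ln[2\pi e(h^{-2}\operatorname{Var}z_T+1/12)]$ [19]. The enlarged device thus has

$$
\Sigma'\le\Sigma+\frac12\ln\Big[2\pi e\Big(\frac V{(bh)^2}+\frac1{12}\Big)\Big]. \tag{B2}
$$

Apply Eq. (14) to it and retain only the counter, which cannot increase total variation. As $N\to\infty$, the distances converge to those between the laws of $z_T$, and Eq. (B1) bounds these from below.

For general weights, round them to multiples of $h$, preserving antisymmetry. As $h\to0$, the means and variances at the finitely many settings converge. Choose $b$ so that $bh\to\sqrt V/L$. In the limit, $\operatorname{Var}z_T\le V(1+L^{-2})$ and $\Sigma'\le\Sigma+\ln L+O(1)$. We obtain

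$$
d-L^{-2}\le\frac{\Sigma+\ln L+O(1)}L+O(L^{-1/4}\ln L),
$$

which is the lower bound in Eq. (4).

### Appendix C: Bounds for the comb

*Gate strengths*—Fix an input. Let $\beta_j$ be the largest, over the wires of gate $j$, of the smallest conductance on the wire. Every wire that the input allows in gate $j$ is also allowed in gate $j+1$. Hence, for all real settings,

$$
\beta_{j+1}\ge R\beta_j. \tag{C1}
$$

At $\boldsymbol\theta\in\mathcal P$, let $k=J-\rho^\mu(\boldsymbol\theta)$. The wire $\boldsymbol\theta'=\boldsymbol\theta$ gives $\beta_k\ge R$. For $j<k$, every allowed wire has $\rho^\mu(\boldsymbol\theta')>\rho^\mu(\boldsymbol\theta)$, and so $\theta_i'\ge\theta_i+1$ for some $i$. Therefore $\beta_j\le R^J/\Lambda=1/R$.

*Probability transfers*—The ratios $\varphi_n=p_n/w_n$ satisfy $w_n\dot\varphi_n=\sum_{n'}C_{nn'}(\varphi_{n'}-\varphi_n)$. By the maximum principle they remain in $[0,1]$. Put $\Phi_n=\int_0^T\varphi_n\,dt$. The net probability transferred through a channel is $C_{nn'}(\Phi_n-\Phi_{n'})$.

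Each such transfer is at most $1$. Indeed, if $\Phi_n>\Phi_{n'}$, the channel leaves the set $\{l:\Phi_l\ge\Phi_n\}$. All channels leaving this set carry nonnegative transfers, whose sum is the probability lost by the set.

The following four estimates hold at time $T$.

1. The light nodes, of total weight $\epsilon$, hold probability at most $\epsilon$, because $\varphi_n\le1$.

2. Trap $j^*$ holds at most $|\mathcal P|T\beta_j$, as seen by cutting each wire at its weakest channel. By Eq. (15), all traps with $\beta_j\le R^{-1/2}$ together hold at most $\epsilon$.

3. Suppose $\beta_k\ge\sqrt R$. Along the best wire of gate $k$, each channel changes $\Phi$ by at most $1/\beta_k$. Also $\Phi_{k^*}\le T/w=\epsilon/J$. Hence $\Phi_k\le\epsilon/J+N_p/\beta_k\le2\epsilon/J$. The part of the comb beyond spine node $k$, if any, holds $J(\Phi_k-\Phi_{k+1})\le2\epsilon$.

4. Under the same assumption, summing along the spine gives $\Phi_0\le\Phi_k+k/J\le2$. By detailed balance, the return probability $p_0(t)$ is a positive combination of nonincreasing exponentials. Thus $p_0(T)\le\Phi_0/T\le2\epsilon$.

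At a programmed setting, these estimates cover every node except $k^*$ and sum to $6\epsilon$. This proves the first part of Eq. (16).

*Entropy production*—For an arbitrary real setting, let $k$ be the first index with $\beta_k\ge\sqrt R$, or $k=J+1$ if there is none. Equation (C1) gives $\beta_j\le R^{-1/2}$ for $j\le k-2$. By estimates 2 and 3, the traps other than $(k-1)^*$ and $k^*$ hold a probability $u\le3\epsilon$. Their total weight is at most $Jw$. All remaining nodes have total weight at most $2w+2\le3w$.

Since the particle starts at a node of weight $1$, the log-sum inequality gives

$$
\Sigma_{\rm comb}=\sum_np_n(T)\ln\frac{w_n}{p_n(T)}\le(1-u)\ln(3w)+u\ln(Jw)+\ln2\le\ln(6w)+3\epsilon\ln J.
$$

This is the second part of Eq. (16).

### Appendix D: Role of the assumptions

*Two catalysts*—Assign any list of tasks to the settings $(l,-l)$, $l=1,2,\dots$. No two of these settings are comparable, so $K=0$. The comb has two traps, and its entropy production is bounded by a constant depending only on $d$. It can realize all $2^{N_{\rm data}}$ tasks. Thus Eq. (5) has no analogue for $N_p\ge2$.

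*Opposing barriers*—Restrict the preceding device to the line $\theta_2=-\theta_1$. It now has one control, which lowers some barriers and raises others, as in the switch of Ref. [4]. Its labels can alternate arbitrarily often at bounded cost.

*An external clock*—Take one catalyst with levels $\theta=1,\dots,J$. Start at a hub of weight $1$, with $J$ empty traps of weight $w>1$ and alternating signs. During the $j$th unit of time, connect only trap $j$ to the hub, with conductance $R^{\theta+j-J-1/2}$.

As $R\to\infty$, the slots $j<J+1-\theta$ have no effect. Each later slot equilibrates the hub with an empty trap and leaves a fraction $1/(1+w)$ of its probability behind. Trap $J+1-\theta$ therefore receives probability $w/(1+w)$, which meets any margin $\gamma<1/2$ for a suitable $w=w(\gamma)$. The limiting entropy production is at most

$$
\sum_{l\ge0}(1+w)^{-l}\ln(1+w)=(1+1/w)\ln(1+w).
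$$

This is independent of the alternation $K=J-1$.
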